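\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf On the Exact Order of Worst-Case Convergence Bounds for the Availability Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a two-state restorable system with failure intensity at least $K_1/(1+s)$ and repair time tail at most $(1+s)^{-K_2}$, where $K_1,K_2>1$. We give an explicit convergence bound for its availability factor which needs no upper bound on the intensity. If the intensity is also at most $\Lambda$, we find the worst-case error of a system started as new for all $t\ge1$ and $\Lambda\ge K_1$, up to constant factors and a constant in an exponent, all depending only on $K_1,K_2$. For $0<\alpha\le\min(K_1,K_2)-1$, the best constant in front of $(1+t)^{-\alpha}$ over this class has order $\Lambda^{\max\{2\alpha-1,\;\alpha/(K_2-1)\}}$.
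\end{abstract}

\section{Introduction}

A restorable system alternates between working periods $\xi_1,\xi_2,\dots$ with distribution function $F_1$ and repair periods $\eta_1,\eta_2,\dots$ with distribution function $F_2$, all of them independent. Its availability factor $A(t)$ is the probability of finding it at work at time $t$. Put $\bar F_j=1-F_j$, and let $\xi,\eta$ denote generic periods.

The initial state $X_0=(n_0,x_0)$ means that at time zero the system has been working ($n_0=1$) or under repair ($n_0=2$) for a time $x_0$, where $\bar F_{n_0}(x_0)>0$. The rest of this period exceeds $s$ with probability $\bar F_{n_0}(x_0+s)/\bar F_{n_0}(x_0)$. For a new system, $X_0=(1,0)$, we write $a(t)$ instead of $A(t)$. Thus
$$
a(t)=\PP\Big\{t\in\bigcup_{k\ge0}[S_k,S_k+\xi_{k+1})\Big\},\qquad S_k=\sum_{i=1}^k(\xi_i+\eta_i),
$$
and $a(t)=0$ for $t<0$. If the cycle $\xi+\eta$ is non-arithmetic and has a finite mean, then $A(t)\to A=\EE\xi/(\EE\xi+\EE\eta)$.

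Veretennikov and Zverkina \cite{VZ} obtained a computable rate for this convergence. They assumed that the failure intensity $\lambda=F_1'/\bar F_1$ and the repair time satisfy
\begin{equation}\label{class}
\frac{K_1}{1+s}\le\lambda(s)\le\Lambda,\qquad \bar F_2(s)\le(1+s)^{-K_2}\qquad(s>0),
\end{equation}
with $K=\min(K_1,K_2)>3$. For $1<\alpha<K-1$ their theorem gives $|A(t)-A|\le\Psi(\alpha,X_0)(1+t)^{-\alpha}$ with an explicit $\Psi$. The definition of $\Psi$ shows that $\Psi\ge\exp\{\Lambda(\EE\xi+\EE\eta)/2\}$.

Later work of Zverkina \cite{Z1,Z2,Z3,Z4} and of Kalimulina and Zverkina \cite{KZ} developed coupling bounds for more general processes, with constants expressed through moments and an overlap of two densities.\footnote{The arXiv versions of \cite{Z1,Z2} state the order $t^{-k}$ in total variation under a finite $k$-th moment of the cycle. This exponent cannot hold in general. The age of a renewal process started at zero never exceeds $t$, so its distance from stationarity is at least of order $t^{1-K}$ for a Pareto cycle of index $K$.} Explicit exponential bounds for light tails are due to Bardet, Christen and Fontbona \cite{BCF}. For a fixed heavy-tailed law, remainders in renewal theorems are known to be governed by the integrated tail \cite{Rog,Fr,HRS}. So the exponent $K-1$ is not new in itself, but these results are asymptotic. We know of no earlier estimate for the class (\ref{class}) whose dependence on the parameters was shown to have the right order.

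Our aim is to find this order. We first prove an explicit bound for all $K>1$ and $0<\alpha\le K-1$, the endpoint included. It uses neither $\Lambda$ nor any overlap coefficient, and for a new system it depends only on $K_1,K_2,\EE\xi,\EE\eta$. We then show that it gives the worst-case error over the class (\ref{class}) at all times $t\ge1$, up to constants. In the range of parameters of \cite{VZ}, the best constant for $X_0=(1,x_0)$ turns out to have order
$$
\Lambda^{2\alpha-1}+(1+x_0)^\alpha .
$$

Assumptions and notations are collected in Section 2, the theorems are stated in Section 3, and Section 4 proves them.

\section{Assumptions and notations}

\subsection{Assumptions}

Throughout, $K_1>1$, $K_2>1$, and
\begin{gather}
F_1(0)=0,\quad\text{and}\quad (1+s)^{K_1}\bar F_1(s)\ \text{ is nonincreasing on }[0,\infty);\label{H1}\\
\bar F_2(s)\le(1+s)^{-K_2}\quad\text{for } s>0.\label{H2}
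\end{gather}
If $F_1$ has an intensity, (\ref{H1}) says exactly that $\lambda(s)\ge K_1/(1+s)$ almost everywhere. In general both laws may have atoms or other singular parts. The product rule and (\ref{H1}) give
\begin{equation}\label{g}
F_1(\mathrm{d}s)\ge g(s)\dd s,\qquad\text{where } g(s)=\frac{K_1\bar F_1(s)}{1+s}\ \text{ is nonincreasing.}
\end{equation}

For $\Lambda\ge K_1$ let $\mathscr C_\Lambda$ be the class of pairs $(F_1,F_2)$, with $F_1$ absolutely continuous, that satisfy (\ref{class}). Each such pair satisfies (\ref{H1}), (\ref{H2}) and $\EE\xi\ge1/\Lambda$.

\subsection{Notations}

\noindent\textbf{1.} Put $K=\min(K_1,K_2)$, $K^*=\max(K_1,K_2)$, $\mu_1=\EE\xi$ and $\mu=\EE\xi+\EE\eta$, so that $A=\mu_1/\mu$.

\medskip\noindent\textbf{2.} For $s>0$ let
$$
\theta(s)=(s/2)^{1-K_1}+\frac{(s/2)^{1-K_2}}{(K_2-1)\mu}.
$$
Two time scales will appear:
$$
h=\max\Big\{1+2\mu,\ \ 2\cdot128^{\frac1{K_1-1}},\ \ 2\Big(\frac{128}{(K_2-1)\mu}\Big)^{\frac1{K_2-1}}\Big\},\qquad \tau=\frac{10^8\,h}{A^2}.
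$$
Observe that $\theta(h)\le1/64$.

\medskip\noindent\textbf{3.} The initial state enters through the number $w\ge1$ defined by $w=1+x_0$ if $n_0=1$, and $w=\bar F_2(x_0)^{-1/K_2}$ if $n_0=2$.

\medskip\noindent\textbf{4.} A law and its distribution function are denoted by the same letter, $F=F_1*F_2$, and $\|\cdot\|$ is the total variation norm (equal to $1$ for a probability measure). The signs $\lesssim$, $\gtrsim$, $\asymp$ hide positive factors that depend only on $K_1$ and $K_2$.

\section{Main results}

\begin{theorem}\label{T1}
Let $K_1,K_2>1$ and let (\ref{H1}), (\ref{H2}) hold. Then for all $t>0$
\begin{equation}\label{main}
|a(t)-A|\le B(t):=\Big(17A+230\sqrt{h/t}\Big)\,4^{-\lfloor t/\tau\rfloor}+15\,\theta\Big(\frac{t}{4K^*}\Big),
\end{equation}
and for every initial state
\begin{equation}\label{main2}
|A(t)-A|\le B(t/2)+2(4w/t)^K.
\end{equation}
In particular, $|A(t)-A|\le C(\alpha,X_0)(1+t)^{-\alpha}$ for all $\alpha\in(0,K-1]$ and $t\ge0$, where
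\begin{equation}\label{const}
C(\alpha,X_0)=18\,A^{\min(1,2\alpha)}(4K\tau)^\alpha+(16K^*h)^\alpha+2(8w)^\alpha .
\end{equation}
\end{theorem}

The second theorem shows that these bounds have the right order on $\mathscr C_\Lambda$. Put $\mathscr E_\Lambda(t)=\sup_{\mathscr C_\Lambda}|a(t)-A|$ and
$$
H_c(t)=\min\Big\{1,\ \ t^{1-K_1}+\Lambda t^{1-K_2}+\one\{K_2>2\}\big(\Lambda t^{1-K_2}\big)^{\frac1{2K_2-3}}e^{-ct/\Lambda^2}\Big\}.
$$

\begin{theorem}\label{T2}
Let $K_1,K_2>1$ and $\Lambda\ge K_1$.

{\rm(a)} There are $c_1,c_2>0$, depending only on $K_1,K_2$, such that
$$
H_{c_1}(t)\lesssim\mathscr E_\Lambda(t)\lesssim H_{c_2}(t)\qquad\text{for all }t\ge1 .
$$

{\rm(b)} Let $X_0=(1,x_0)$, and let $C^*$ be the smallest constant such that $|A(t)-A|\le C^*(1+t)^{-\alpha}$ for all $t\ge0$ and all pairs in $\mathscr C_\Lambda$. Then
$$
C^*\asymp\Lambda^{\max\{2\alpha-1,\ \alpha/(K_2-1)\}}+(1+x_0)^\alpha\qquad\text{if }0<\alpha\le K-1,
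$$
and $C^*=\infty$ if $\alpha>K-1$.

Both statements remain true if $\mathscr C_\Lambda$ is enlarged to the class of all pairs satisfying (\ref{H1}), (\ref{H2}) and $\EE\xi\ge1/\Lambda$.
\end{theorem}

\section{Proof}

After many cycles, the law of a renewal epoch changes little if we add one more group of cycles drawn from a tilted law. We use such groups as steps of a path that leads from zero to a stationary delay, first with long steps and then with shorter ones. Counting the steps that meet a working period gives the factor $17A+230\sqrt{h/t}$ in (\ref{main}). Counting all the steps gives the relaxation time $\tau$.

\subsection{\emph{The stationary regime and tail estimates}}\label{stat}

Let $G(\mathrm{d}x)=\mu^{-1}\bar F(x)\dd x$. We use the following standard facts \cite[Chapters V, VI]{As}. If $R$ has law $G$ and is independent of the cycles, then the points $R+S_k$, $k\ge0$, have intensity $\mu^{-1}\dd x$ on $[0,\infty)$, and the distance from any $u\ge0$ to the next point has law $G$. These points are the beginnings of working periods of a stationary version of the system, which works with probability $A$ at every moment.

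\begin{lemma}\label{L1}
For $s>0$,
\begin{equation}\label{tails}
\int_s^\infty\bar F_1(x)\dd x\le\mu_1(1+s)^{1-K_1},\qquad \bar G(s)\le\theta(s).
\end{equation}
For $n\ge1$ and $u>2n\mu$,
\begin{equation}\label{cheb}
\PP\{S_{2n}>u\}\le\frac{4n\mu}{(u-2n\mu)^2}\int_0^u\bar G(x)\dd x .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{H1}), the ratio of the probability densities $\bar F_1(x)/\mu_1$ and $(K_1-1)(1+x)^{-K_1}$ is nonincreasing. Hence the first law is stochastically smaller than the second, which is the first inequality in (\ref{tails}). The second follows from it, from (\ref{H2}), and from
$$
\mu\bar G(s)=\EE(\xi+\eta-s)^+\le\EE(\xi-s/2)^++\EE(\eta-s/2)^+ .
$$
If $S_{2n}>u$, then $\sum_{i\le2n}\min(\xi_i+\eta_i,u)\ge u$. This sum has mean at most $2n\mu$ and variance at most
$$
2n\,\EE\min(\xi+\eta,u)^2=4n\mu\int_0^ux\,G(\mathrm{d}x)\le4n\mu\int_0^u\bar G(x)\dd x .
$$
Chebyshev's inequality gives (\ref{cheb}).
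\end{proof}

Let $G_h$ be the law $G$ conditioned on $[0,h]$. By (\ref{tails}), $G(h)\ge63/64$ and $\|G-G_h\|\le1/32$.

\subsection{\emph{Smoothing}}

Let $n$ be any integer for which
\begin{equation}\label{eps}
\eps:=\sqrt{\frac{h}{n\mu}}\le\frac1{50},\qquad\text{and put}\qquad \Pi=\frac1n\sum_{k=n}^{2n-1}F^{*k}.
\end{equation}
The next lemma is a quantitative form of the classical exchangeability argument by which the Choquet--Deny lemma is derived from the Hewitt--Savage law \cite{HS}.

\begin{lemma}\label{L2}
Let $Q=qF^{*m}+(1-c)\delta_0$, where $m\ge1$, $q\ge0$ and $c=\int q\dd F^{*m}\le1$. Then
$$
\|\Pi*Q-\Pi\|\le\Big(\frac mn\int q^2\dd F^{*m}\Big)^{1/2}+\frac{2m}n .
$$
\end{lemma}

\begin{proof}
Let $k\ge n$. Among the first $k+m$ cycles choose $d=\lfloor k/m\rfloor+1\ge n/m$ disjoint groups of $m$ cycles, with total lengths $T_1,\dots,T_d$. Let $|f|\le1$. For each $i$, the integral of $f$ against $F^{*k}*(qF^{*m})$ equals $\EE f(S_{k+m})q(T_i)$. Averaging over $i$, we get
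$$
\big\|F^{*k}*(qF^{*m})-cF^{*(k+m)}\big\|\le\EE\Big|\frac1d\sum_{i=1}^dq(T_i)-c\Big|\le\Big(\frac1d\int q^2\dd F^{*m}\Big)^{1/2}.
$$
Now average over $k$, and use $\Pi*Q-\Pi=\Pi*(qF^{*m})-c\Pi$ and $\|\Pi*F^{*m}-\Pi\|\le2m/n$.
\end{proof}

\subsection{\emph{Construction of the steps}}\label{steps}

Fix a scale $\ell\in(0,h]$ and define
$$
m=\max\{1,\lfloor\ell/\mu\rfloor\},\qquad \sigma=\min\big\{m,\ \min\{k:S_k>\ell\}\big\},\qquad Y=S_{\sigma-1}+\xi_\sigma\one\{\xi_\sigma\le\ell\}.
$$
We call the first $\sigma$ cycles a \emph{block}. All cycles of the block begin in $[0,\ell]$, all its working periods of length at most $\ell$ lie in $[0,Y)$, and $Y\le2\ell$. By Wald's identity,
\begin{equation}\label{EY}
\EE Y\ge\EE\sum_{i\le\sigma}\xi_i\one\{\xi_i\le\ell\}=\EE\sigma\cdot\EE[\xi;\,\xi\le\ell]>0,
\end{equation}
where positivity follows from (\ref{H1}). If $\ell\ge\mu$, Markov's inequality gives
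\begin{equation}\label{Es}
\EE\sigma=\sum_{k=0}^{m-1}\PP\{S_k\le\ell\}\ge\sum_{k=0}^{m-1}\Big(1-\frac km\Big)=\frac{m+1}2\ge\frac{\ell}{2\mu}.
\end{equation}

\begin{lemma}\label{L3}
There is a random variable $Z\in[0,4\ell]$, with law $Q_\ell$, such that
\begin{equation}\label{dom}
\PP\{Z\ge y\}\ge\PP\{Y\ge y\}^{2/3}\qquad\text{for all }y\ge0,
\end{equation}
and
\begin{equation}\label{omega}
\omega(\ell):=\frac{\ell\,\|\Pi*Q_\ell-\Pi\|}{\mu\,\EE\sigma}\le
\begin{cases}3.4\,\eps\sqrt{\ell/h},&\ell\ge\mu,\\ 0.85\,\eps\sqrt{\ell/\mu},&\ell<\mu.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Put $p=1/2$ if $\ell\ge\mu$, and $p=2\ell/h<1$ if $\ell<\mu$. We claim that
\begin{equation}\label{claim}
\PP\{y\le S_m\le4\ell\}\ge p\,\PP\{Y\ge y\}\qquad(y>0).
\end{equation}

Let $\ell\ge\mu$. If $Y\ge y$, then some partial sum of $\xi_1,\eta_1,\dots,\xi_m,\eta_m$ lies in $[y,2\ell]$. Stop at the first such sum. Given the past, the remaining terms have total mean at most $m\mu\le\ell$, so their sum is at most $2\ell$ with probability at least $1/2$. This gives (\ref{claim}).

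Let $\ell<\mu$. Then $m=\sigma=1$ and $Y=\xi_1\one\{\xi_1\le\ell\}$. Now (\ref{claim}) follows by independence, since (\ref{H2}) and $h\ge1+2\mu$ give $\PP\{\eta_1\le2\ell\}\ge2\ell/(1+2\ell)\ge p$.

Let $V$ be uniform on $(0,1)$, and let $\chi$ be a nonincreasing function such that $\chi(V)$ has the law of $S_m\one\{S_m\le4\ell\}$. Define
$$
Z=\chi\big(pV^{3/2}\big).
$$
By (\ref{claim}), $\chi(u)\ge y$ whenever $u<p\,\PP\{Y\ge y\}$. This proves (\ref{dom}).

The variable $pV^{3/2}$ has density $\frac23p^{-2/3}u^{-1/3}$ on $(0,p)$, and the square of this density has integral $4/(3p)$. Taking the conditional expectation given $\chi(V)$, we see that $Q_\ell$ has a density $q$ with respect to the law of $\chi(V)$, with second moment at most $4/(3p)$. Away from zero, the law of $\chi(V)$ is the restriction of $F^{*m}$ to $(0,4\ell]$. So Lemma \ref{L2} applies. Since $m\mu\le h$, we have $\sqrt{m/n}\le\eps\le1/50$, and hence
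$$
\|\Pi*Q_\ell-\Pi\|\le\sqrt{\frac{4m}{3pn}}+\frac{2m}n\le1.2\sqrt{\frac m{pn}}.
$$
For $\ell\ge\mu$ we have $m/(pn)\le2\eps^2\ell/h$, and we use (\ref{Es}). For $\ell<\mu$ we have $m/(pn)=\eps^2\mu/(2\ell)$ and $\sigma=1$. In both cases (\ref{omega}) follows.
\end{proof}

\subsection{\emph{Construction of the path}}

Put $\ell_j=4^{-j-1}h$ for $j\ge0$. Summing the two geometric series given by (\ref{omega}), we obtain
\begin{equation}\label{sum}
\sum_{j\ge1}\omega(\ell_j)\le1.7\eps+1.7\eps=3.4\,\eps .
\end{equation}

From now on let $R$ have law $G_h$. We build points $0=W_0\le W_1\le\dots$ with
\begin{equation}\label{close}
0\le R-W_j\le4\ell_j=16\ell_{j+1}.
\end{equation}
At stage $j\ge1$ we start from $W_{j-1}$ and make steps to the right with law $Q_{\ell_j}$, as long as the distance to $R$ exceeds $4\ell_j$. The final position is $W_j$. The steps, $R$, and the cycles of the system are mutually independent. No step of stage $j$ exceeds $4\ell_j$, so the path never passes $R$.

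Let $\rho_j(\Gamma)$ be the expected number of steps of stage $j$ made from points of the set $\Gamma$. Take $Z$ and $\sigma$ at the scale $\ell_j$. By (\ref{dom}), $\EE Z\ge\EE Y$. So Wald's identity and (\ref{EY}) give
\begin{equation}\label{mass}
\|\rho_j\|\le\frac{16\ell_j}{\EE Z}\le\frac{16\ell_j}{\EE\sigma\cdot\EE[\xi;\,\xi\le\ell_j]}<\infty .
\end{equation}
The arrival points of the steps have mean measure $\rho_j*Q_{\ell_j}$. Telescoping along the stage yields
\begin{equation}\label{flow}
\mathrm{Law}(W_{j-1})-\mathrm{Law}(W_j)=\rho_j*(\delta_0-Q_{\ell_j}).
\end{equation}

\subsection{\emph{First use of the path: an upper bound for $a(t)$}}

\begin{lemma}\label{L4}
Under (\ref{eps}), $(a*\Pi)(t)\le18A+73\eps$ for all $t$.
\end{lemma}

\begin{proof}
Since $G_h\le\frac{64}{63}G$, the points $R+S_k$ have intensity at most $\varkappa=64/(63\mu)$ on the whole line. Put $a_0=a$ and, for $j\ge1$,
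$$
a_j(u)=\sum_{k\ge0}\PP\{S_k\le u<S_k+\xi_{k+1},\ \xi_{k+1}\le\ell_j\}.
$$
With $f_j=a_j*\Pi$ we have, for every $J$,
\begin{equation}\label{tele}
\begin{split}
f_0(t)={}&\sum_{j=1}^J\EE(f_{j-1}-f_j)(t-W_{j-1})\\
&+\sum_{j=1}^J\EE\big[f_j(t-W_{j-1})-f_j(t-W_j)\big]+\EE f_J(t-W_J).
\end{split}
\end{equation}

\emph{The first sum and the last term.} Let $I_1=(\ell_1,\infty)$ and $I_j=(\ell_j,\ell_{j-1}]$ for $j\ge2$. If $S_k\le u-W_{j-1}<S_k+\xi_{k+1}$, then $R+S_k\in(u-\xi_{k+1},u+16\ell_j]$ by (\ref{close}). As $\xi_{k+1}$ is independent of $R+S_k$, for every $u$
$$
\EE(a_{j-1}-a_j)(u-W_{j-1})\le\varkappa\,\EE[\xi+16\ell_j;\,\xi\in I_j]\le17\varkappa\,\EE[\xi;\,\xi\in I_j].
$$
Convolution with $\Pi$ preserves this bound, so the first sum is at most $17\varkappa\mu_1\le18A$. In the same way, the last term is at most $5\varkappa\ell_J$, which tends to zero.

\emph{The second sum.} Fix $j$ and $u$, and use the notation of Subsection \ref{steps} with $\ell=\ell_j$. We claim that
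\begin{equation}\label{count}
0\le(a_j*\rho_j)(u)\le\frac{42\,\varkappa\ell}{\EE\sigma}.
\end{equation}
The middle expression is the expected number of steps of stage $j$ whose starting point $v$ is such that $u-v$ lies in a working period of length at most $\ell$. Every starting point satisfies $4\ell<R-v\le16\ell$. Therefore such a working period begins at an epoch $S_k$ with $R+S_k\in(u+3\ell,u+16\ell]$.

Starting from the first epoch with $R+S_k>u+3\ell$, cut the cycles into consecutive blocks. Their characteristics $(\sigma_i,Y_i)$ are independent copies of $(\sigma,Y)$. Let $N$ be the number of blocks that begin at an epoch with $R+S_k\le u+16\ell$. The event $\{N\ge i\}$ is independent of the $i$-th block. All cycles of these $N$ blocks begin at epochs with $R+S_k\in(u+3\ell,u+17\ell]$. Hence
\begin{equation}\label{EN}
\EE N\cdot\EE\sigma=\EE\sum_{i\le N}\sigma_i\le14\,\varkappa\ell .
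\end{equation}

The working periods in question are covered by $N$ half-open intervals of lengths $Y_1,\dots,Y_N$. Condition on the cycles, on $R$ and on $W_{j-1}$. A walk with independent steps distributed as $Z$ leaves a half-open interval of length $y$ for good as soon as it makes a step of size at least $y$ from inside. So it makes on average at most $1/\PP\{Z\ge y\}$ steps from points of that interval. By (\ref{dom}), this is at most $\psi(y):=\PP\{Y\ge y\}^{-2/3}$.

The function $y\mapsto\PP\{Y\ge y\}$, evaluated at $Y$, is stochastically at least as large as a uniform variable. Thus $\EE\psi(Y)\le\int_0^1x^{-2/3}\dd x=3$, and
$$
(a_j*\rho_j)(u)\le\EE\sum_{i\le N}\psi(Y_i)=\EE N\cdot\EE\psi(Y)\le3\,\EE N .
$$
Together with (\ref{EN}), this proves (\ref{count}).

By (\ref{flow}), the $j$-th term of the second sum in (\ref{tele}) equals $\big[(a_j*\rho_j)*(\Pi-\Pi*Q_{\ell_j})\big](t)$. The signed measure here has total mass zero, so by (\ref{count}) the term is at most
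$$
\frac12\cdot\frac{42\,\varkappa\ell_j}{\EE\sigma}\,\|\Pi-\Pi*Q_{\ell_j}\|=21\cdot\frac{64}{63}\,\omega(\ell_j).
$$
By (\ref{sum}), the second sum is at most $73\eps$. It remains to let $J\to\infty$.
\end{proof}

Put $D(t)=\sup_{u\ge t}|a(u)-A|$.

\begin{lemma}\label{L5}
For all $t>0$, $\ D(t)\le17A+160\sqrt{h/t}+8\,\theta(t)$.
\end{lemma}

\begin{proof}
The right side is nonincreasing, and $a(t)-A\ge-A$. So it suffices to bound $a(t)-A$ from above, and we may assume $t\ge160^2h$. Take $n=\lfloor t/(4\mu)\rfloor$. Then $0.24\,t\le n\mu\le t/4$, condition (\ref{eps}) holds, and $73\eps\le150\sqrt{h/t}$. Regeneration at $S_k$ gives $a(t)\le(a*F^{*k})(t)+\PP\{S_k>t\}$. Averaging over $k$ and using Lemma \ref{L4} and (\ref{cheb}), we find
$$
a(t)\le18A+150\sqrt{h/t}+\frac4t\int_0^t\bar G(x)\dd x .
$$

For $0<x\le t$ we have $\bar G(x)\le\sqrt{h/x}+\theta(t)\sqrt{t/x}$. This is trivial for $x\le h$. For $h\le x\le t$ use $\bar G\le\theta$. A term of $\theta(x)$ with $K_i\ge3/2$ is at most its value at $h$ times $\sqrt{h/x}$, and a term with $K_i<3/2$ is at most its value at $t$ times $\sqrt{t/x}$. Consequently $\frac4t\int_0^t\bar G(x)\dd x\le8\sqrt{h/t}+8\theta(t)$.
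\end{proof}

\subsection{\emph{Second use of the path: a contraction}}

\begin{lemma}\label{L6}
Under (\ref{eps}), $\|\Pi-\Pi*G_h\|\le256\,\eps/A$.
\end{lemma}

\begin{proof}
Let $b>0$ be a median of the law $xF_1(\mathrm{d}x)/\mu_1$, and let $J\ge0$ be the number of indices $j\ge1$ with $\ell_j\ge b$. For $1\le j\le J$ we have $\EE[\xi;\,\xi\le\ell_j]\ge\mu_1/2$. So (\ref{flow}), (\ref{mass}) and (\ref{sum}) give
\begin{equation}\label{part1}
\|\Pi-\Pi*\mathrm{Law}(W_J)\|\le\sum_{j=1}^J\|\rho_j\|\,\|\Pi-\Pi*Q_{\ell_j}\|\le\frac{32}A\sum_{j\ge1}\omega(\ell_j)\le\frac{108.8\,\eps}A .
\end{equation}

The remaining distance is $R-W_J\le16\ell_{J+1}<16b$. We cover it with the help of (\ref{g}). Let $0\le r\le b/2$ and $p=\int_r^\infty g(s)\dd s$. We have $g\ge\bar F_1/h$ on $[0,h-1]$, and
$$
\int_{b/2}^\infty\bar F_1(s)\dd s\ge\tfrac12\EE[\xi;\,\xi\ge b]\ge\frac{\mu_1}4,\qquad \int_{h-1}^\infty\bar F_1(s)\dd s\le\mu_1h^{1-K_1}\le\frac{\mu_1}{64}
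$$
by (\ref{tails}). Hence $p\ge\mu_1/(5h)$.

Let $Q$ be the convolution of $F_2$ with the law of density $g(s+r)/p$, $s>0$. Since $g$ is nonincreasing, (\ref{g}) shows that both $Q$ and $Q*\delta_r$ are dominated by $F/p$. Apply Lemma \ref{L2} to each of them, with $m=1$ and $\int q^2\dd F\le1/p$. We get
$$
\|\Pi*\delta_r-\Pi\|\le\|\Pi-\Pi*Q\|+\|\Pi*Q*\delta_r-\Pi\|\le2\Big(\eps\sqrt{5/A}+\frac2n\Big)\le\frac{4.6\,\eps}A,
$$
because $2/n\le\eps^2\le\eps/50$. A shift by at most $16b$ is a sum of $32$ such shifts. Therefore $\|\Pi*\mathrm{Law}(W_J)-\Pi*G_h\|\le147.2\,\eps/A$. Adding (\ref{part1}) finishes the proof.
\end{proof}

\begin{lemma}\label{L7}
If $y>0$ and $t\ge\tau/4+y$, then
$$
D(t)\le\tfrac14D(t-\tau/4-y)+2.02\,\theta(y).
$$
\end{lemma}

\begin{proof}
Take $n=\lceil1640^2h/(A^2\mu)\rceil$ and $T=8n\mu+h$. Then $T+h\le\tau/4$, condition (\ref{eps}) holds, and Lemma \ref{L6} gives $\|\Pi-\Pi*G_h\|\le5/32$. By (\ref{cheb}),
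$$
\PP\{S_{2n}>T-h\}\le\frac1{9n\mu}\Big(h+\frac{8n\mu}{64}\Big)\le\frac1{64}.
$$
Let $\Phi$ be the Markov kernel that sends $x$ to the law of the first of the points $x+S_k$, $k\ge0$, exceeding $T$. On the event $\{x+S_k\le T\}$ this point does not change if we start from $x+S_k$ instead of $x$. Hence $\|\delta_x\Phi-(\delta_x*\Pi)\Phi\|\le1/32$ for $0\le x\le h$. Passing through $\delta_0$, $\Pi$, $\Pi*G_h$, $G_h$ and $G$ in turn, we obtain
\begin{equation}\label{quarter}
\|\delta_0\Phi-G\Phi\|\le\frac1{32}+\frac5{32}+\frac1{32}+\frac1{32}=\frac14 .
\end{equation}

Put $M=T+h+y$. By Subsection \ref{stat}, $G\Phi((M,\infty))=\bar G(h+y)\le\theta(y)$. Suppose that the sequence $(S_k)$ has no point in $(T,M]$, and that an independent delay with law $G$ is at most $h$. Then the delayed sequence has no point in $(T+h,M]$, which has probability $\bar G(y)$. It follows that $\delta_0\Phi((M,\infty))\le\bar G(y)/G(h)\le\frac{64}{63}\theta(y)$.

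Let $u\ge t$, so that $u\ge M$. Regeneration at the first epoch after $T$, for the new and for the stationary system, gives
\begin{gather*}
\Big|a(u)-A-\int_{[0,M]}\big(a(u-x)-A\big)\,\delta_0\Phi(\mathrm{d}x)\Big|\le\tfrac{64}{63}\,\theta(y),\\
\Big|\int_{[0,M]}\big(a(u-x)-A\big)\,G\Phi(\mathrm{d}x)\Big|\le\theta(y).
\end{gather*}
By (\ref{quarter}), the two integrals differ by at most $\frac14D(t-M)\le\frac14D(t-\tau/4-y)$.
\end{proof}

\subsection{\emph{Completion of the proof of Theorem \ref{T1}}}

Let $k=\lfloor t/\tau\rfloor$ and $y_i=\frac t{4K^*}(1-1/K^*)^i$ for $i\ge0$. Then $k\tau/4+\sum_iy_i\le t/2$. Also $\theta(y_i)\le e^i\theta(y_0)$, since $(1-1/K^*)^{1-K^*}\le e$. Applying Lemma \ref{L7} with $y_0,\dots,y_{k-1}$ in succession, we get
$$
D(t)\le4^{-k}D(t/2)+2.02\,\theta(y_0)\sum_{i\ge0}(e/4)^i\le4^{-k}D(t/2)+7\,\theta(y_0).
$$
By Lemma \ref{L5}, $D(t/2)\le17A+230\sqrt{h/t}+8\theta(y_0)$. Thus $D(t)\le B(t)$, which proves (\ref{main}).

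For a general initial state, let $\vartheta$ be the moment at which the first new working period begins. Then $|A(t)-A|\le D(t/2)+\PP\{\vartheta>t/2\}$. The time $\vartheta$ consists of the rest of the initial period and at most one full repair. By (\ref{H1}) and (\ref{H2}), each of these exceeds $s$ with probability at most $(w/s)^K$. Taking $s=t/4$ proves (\ref{main2}).

Finally, let $0<\alpha\le K-1$. The first term of $B(t)$ is at most $18A\sqrt{\tau/t}$ for $t\le\tau$. For $t\ge\tau$ it is at most $18Ae^{1-t/\tau}\le18A(K\tau/t)^\alpha$. The second term is at most $15\theta(h)(4K^*h/t)^\alpha$ for $t\ge4K^*h$. Using $\min(1,x)\le x^{\min(1,2\alpha)}$, we conclude that for all $t>0$
$$
\min\{1,B(t)\}\le18A^{\min(1,2\alpha)}(K\tau/t)^\alpha+(4K^*h/t)^\alpha .
$$
Likewise $\min\{1,2(4w/t)^K\}\le2(4w/t)^\alpha$. For $t\ge1$ we have $1/t\le2/(1+t)$, and (\ref{main2}) yields the constant (\ref{const}). For $t\le1$ the assertion holds because $C(\alpha,X_0)\ge2^\alpha$. \qed

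\subsection{\emph{Examples with slow convergence}}

Fix $t\ge1$ and write $z=\Lambda t^{1-K_2}$. Let $\Sigma(r,L)$ be the system in which $\xi$ is exponential with parameter $\Lambda$, while $\eta=L$ with probability $r/\Lambda$ and $\eta=0$ otherwise. It belongs to $\mathscr C_\Lambda$ provided that
\begin{equation}\label{adm}
r(1+L)^{K_2}\le\Lambda .
\end{equation}
Merging working periods separated by repairs of length zero, we obtain exponential working periods with parameter $r$ and repairs of constant length $L$. This model is classical in the theory of regenerative phenomena \cite{Kin}. Counting the completed repairs gives
\begin{equation}\label{pois}
a(u)=\sum_{0\le k\le u/L}e^{-r(u-kL)}\frac{(r(u-kL))^k}{k!},\qquad A=\frac1{1+rL}.
\end{equation}

\subsubsection{Case 1: one long repair.}
Take $L=4t$ and $r=\min\{\Lambda(1+L)^{-K_2},1/L\}$. Since $rL\le1$,
$$
a(t)-A=e^{-rL/4}-\frac1{1+rL}\ge\frac{rL}4 .
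$$
Therefore
\begin{equation}\label{low1}
\mathscr E_\Lambda(t)\gtrsim\min(1,z).
\end{equation}

\subsubsection{Case 2: slowly damped oscillations.}
We show that, for some $c_1>0$ depending only on $K_2$,
\begin{equation}\label{low2}
\mathscr E_\Lambda(t)\gtrsim\Lambda^{-1}e^{-c_1t/\Lambda^2}.
\end{equation}
Put $r=2^{-K_2-1}\Lambda$. If $r<15$, then $\Lambda\asymp1$ and (\ref{low2}) follows from (\ref{low1}). So let $r\ge15$.

The map $\beta\mapsto2\pi i-\log(1+\beta/r)$ sends the disc $|\beta-2\pi i|\le1$ into itself. Thus it has a fixed point $\beta$ there, and $\beta+r=re^{-\beta}$. If $\mathrm{Re}\,\beta\le0$, then $e^{-2\mathrm{Re}\,\beta}=|1+\beta/r|^2\le1+|\beta|^2/r^2$. So in any case $\mathrm{Re}\,\beta\ge-27/r^2$.

For $\Sigma(r,1)$, formula (\ref{pois}) gives $a'(u)=-ra(u)+ra(u-1)$ for almost all $u>0$. As is usual for delay equations, consider
$$
I(u)=a(u)+r\int_{u-1}^ue^{\beta(u-1-v)}a(v)\dd v .
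$$
Then $I'=\beta I$ and $I(0)=1$, so $I(u)=e^{\beta u}$. Since $1+r\int_0^1e^{-\beta v}\dd v=0$, the value $I(u)$ does not change if $a$ is replaced by $a-A$. Taking $u=t+1$, we find $v\in[t,t+1]$ with
$$
|a(v)-A|\ge\frac{e^{-54t/r^2}}{1+er}.
$$
Put $L=t/v\in[1/2,1]$. The system $\Sigma(r/L,L)$ satisfies (\ref{adm}). By (\ref{pois}), its error at time $t$ equals that of $\Sigma(r,1)$ at time $v$. This proves (\ref{low2}).

\subsubsection{Case 3: intermediate times.}
Let $K_2>2$ and $z\le1$. We show that
\begin{equation}\label{low3}
\mathscr E_\Lambda(t)\gtrsim z^{\frac1{2K_2-3}}e^{-c_1t/\Lambda^2}.
\end{equation}
Put $k=\big\lceil(7\cdot2^{K_2}/z)^{2/(2K_2-3)}\big\rceil$, so that $k^{-1/2}\asymp z^{1/(2K_2-3)}$.

If $k>t$, then $z\lesssim t^{3/2-K_2}$, that is, $t\gtrsim\Lambda^2$. Hence $z^{1/(2K_2-3)}\lesssim1/\Lambda$, and (\ref{low3}) follows from (\ref{low2}).

If $k\le t$, define $r$ and $L$ by $rL=6\sqrt k$ and $t=k(L+1/r)$. Then $L\le t/k$ and $r\le7k^{3/2}/t$. So
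$$
r(1+L)^{K_2}\le7\cdot2^{K_2}k^{3/2-K_2}t^{K_2-1}\le\Lambda,
$$
which is (\ref{adm}). Keeping only the $k$-th term of (\ref{pois}), we get
$$
a(t)-A\ge\frac{e^{-k}k^k}{k!}-\frac1{6\sqrt k}\ge\Big(\frac1e-\frac16\Big)\frac1{\sqrt k},
$$
and (\ref{low3}) follows again.

\subsubsection{Case 4: long working periods.}
Let $X_0=(1,x_0)$ and $\bar F_2(s)=(1+s)^{-K_2}$. Compare two systems in $\mathscr C_\Lambda$. The first has intensity $K_1/(1+s)$. The second has the same intensity for $s\le x_0+t$, and intensity $K_1$ afterwards. They have the same $A(t)$, while their mean working times differ by
$$
(1+x_0+t)^{-K_1}\Big(\frac{1+x_0+t}{K_1-1}-\frac1{K_1}\Big)\ge\frac{(1+x_0+t)^{1-K_1}}{K_1(K_1-1)}.
$$
Their limits $A$ differ by an amount of the same order. So for one of the two systems
\begin{equation}\label{low4}
|A(t)-A|\gtrsim(1+x_0+t)^{1-K_1}.
\end{equation}

For the first system, $A<1$ depends only on $K_1,K_2$, and $A(u)\ge(1+u/(1+x_0))^{-K_1}$. Hence, for a small $c>0$ depending only on $K_1,K_2$,
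\begin{equation}\label{low5}
A(u)-A\ge\frac{1-A}2\qquad\text{at }u=c(1+x_0).
\end{equation}

\subsection{\emph{Completion of the proof of Theorem \ref{T2}}}

\emph{Lower bounds.} The lower bound in (a) follows from (\ref{low1}), (\ref{low3}), and (\ref{low4}) with $x_0=0$.

In Cases 1 and 2 the working time is exponential, so (\ref{low1}) and (\ref{low2}) hold for every initial state $(1,x_0)$. Taking $t=\Lambda^{1/(K_2-1)}$ in (\ref{low1}) gives $C^*\gtrsim\Lambda^{\alpha/(K_2-1)}$. Taking $t=\Lambda^2$ in (\ref{low2}) gives $C^*\gtrsim\Lambda^{2\alpha-1}$. By (\ref{low5}), $C^*\gtrsim(1+x_0)^\alpha$ for $\alpha\le K-1$. If $\alpha>K-1$, letting $t\to\infty$ in (\ref{low1}) or (\ref{low4}) shows that $C^*=\infty$.

\medskip
\emph{Upper bounds.} We use only (\ref{H1}), (\ref{H2}) and $\mu_1\ge1/\Lambda$. Since $\mu\lesssim1$, we have $h\asymp\mu^{-1/(K_2-1)}$. Therefore
\begin{equation}\label{hA}
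1\le h^{K_2-1}\lesssim\Lambda,\qquad A\ge\frac1{\Lambda\mu}\gtrsim\frac{h^{K_2-1}}\Lambda,\qquad\theta\Big(\frac t{4K^*}\Big)\lesssim t^{1-K_1}+z .
\end{equation}
Put $v=A^2t/h$ and $y=th^{2K_2-3}/\Lambda^2=(h/t)^{2K_2-3}z^{-2}$. By (\ref{hA}), $v\gtrsim y$. So the first term of $B(t)$ is at most
\begin{equation}\label{first}
\sqrt{h/t}\,\big(17\sqrt v+230\big)\,4^{1-10^{-8}v}\lesssim\sqrt{h/t}\;e^{-2c_2y}
\end{equation}
for some $c_2>0$ depending only on $K_1,K_2$.

If $K_2>2$, then $\sqrt{h/t}=(z\sqrt y)^{1/(2K_2-3)}$ and $y\ge t/\Lambda^2$. Thus (\ref{first}) is $\lesssim z^{1/(2K_2-3)}e^{-c_2t/\Lambda^2}$. If $K_2\le2$ and $h\le t$, then (\ref{first}) is $\lesssim\sqrt{h/(ty)}=z(h/t)^{2-K_2}\le z$. If $h>t$, then $z\gtrsim1$ by (\ref{hA}), and the trivial bound $|a(t)-A|\le1$ suffices. This proves (a).

For (b), formula (\ref{const}) and (\ref{hA}) give
$$
C(\alpha,X_0)\lesssim h^\alpha A^{-(2\alpha-1)^+}+w^\alpha\lesssim h^\alpha\big(\Lambda h^{1-K_2}\big)^{(2\alpha-1)^+}+(1+x_0)^\alpha .
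$$
The first term on the right is monotone in $h$, and $1\le h\lesssim\Lambda^{1/(K_2-1)}$. At the two ends of this range it has order $\Lambda^{(2\alpha-1)^+}$ and $\Lambda^{\alpha/(K_2-1)}$ respectively. This proves (b). \qed

\medskip
\noindent\textbf{Remark.} Theorem \ref{T2} concerns orders in $t$, $\Lambda$ and $x_0$ over the whole class, and a particular system may converge faster. The numerical constants of Theorem \ref{T1}, above all the factor $10^8$, have not been optimised. For small $\Lambda$ the constant of \cite{VZ}, where it applies, may be numerically smaller than (\ref{const}).

\end{document}
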